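# Distributed ADMM with Private Hessians: Affine-Invariant Rates over Lossy Networks and a Limit for Stationary Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a distributed method can have both the robustness of ADMM and the insensitivity to conditioning of Newton's method without transmitting Hessians. We first design an ADMM whose penalty matrices are private and only have to be ordered along each edge. For smooth, strongly convex costs, with activations and packet losses that are i.i.d. over time, it converges globally at an explicit, dimension-free, affine-invariant linear rate. A randomized calibration then gives a Newton-type scheme that converges for every admissible tuning. Its asymptotic rate depends on the costs only through the mismatch among the local Hessians at the solution. Finally, we consider smooth time-invariant protocols that have a unique, exact, exponentially stable equilibrium for all strongly convex quadratic costs in $n$ variables. If such a protocol is uniformly fast even just for two identical agents, it must exchange $n(n+1)/2$ numbers per step. This is sharp up to an additive $2n$.

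**Keywords:** distributed optimization, Newton method, ADMM, packet losses, affine invariance

## 1 Introduction

Two families of methods for consensus optimization have complementary strengths. Relaxed ADMM converges for every penalty and initialization, and tolerates asynchrony and packet losses [2]. Its speed, however, depends on how well a penalty shared by neighbors matches the curvature of the costs [12]. Newton's method is unaffected by changes of coordinates, but its direct distributed versions transmit Hessians [3, 14].

GIANT [27] avoids this cost by letting each agent invert its own Hessian, and [7, 19] bring the idea to graphs. Carnevale, Bastianello, Notarstefano and Carli [5] combine GIANT and Jacobi directions with ADMM-based consensus, aiming at the advantages of both families. They prove semi-global linear convergence for sufficiently small gains over synchronous, reliable networks, without quantifying the benefit of curvature. Their first-order scheme [4] handles losses, again with small gains. Other methods use local Hessians in primal-dual iterations [21, 23] or exploit similarity of the costs [26], over reliable links. Projective splitting [9] allows unrelated proximal parameters, but needs network-wide inner products.

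In this paper we determine in what sense the goal of [5] can be reached.

- **ADMM does not need a shared penalty** (Theorem 1). With packets of $2n$ numbers, as in [5], each agent can use its own matrix, provided the two matrices on each edge are ordered. One scalar per edge enforces the order. We obtain a global, finite-time, affine-invariant rate under i.i.d. losses, with no timescale separation.
- **The agents can find these scalars themselves** (Theorem 2). The resulting scheme needs no constants of the costs and converges globally. Its asymptotic rate is free of the condition number.
- **No smooth time-invariant protocol with a unique equilibrium can do the same with short messages** (Theorem 3). Stability for all costs and a uniform rate for identical costs require as many numbers as a Hessian contains.

To our knowledge, these results are new. Several tools are borrowed. The edge norm below is the metric of the primal-dual hybrid gradient method [6, 13], which is a lifted Douglas–Rachford method [24]. Its energy balance is that of wave variables [1]. The cross term in the Lyapunov function follows hypocoercivity arguments [8]. Square-root dependence on the spectral gap is known for synchronous ADMM on a quadratic problem [11], and for gossip with two-way exchanges and a common clock [10].

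The lower bound combines the crossing argument for message spaces [16, 22] with the rank method [20]. Quadratic bounds are known for solving a linear system exactly in finitely many messages [18]. Ours concerns the size of each message of an infinite iteration.

Section 2 fixes the setup, and Section 3 presents the algorithms and the three theorems. Section 4 contains the convergence analysis, and Section 5 proves the lower bound.

**Notation.** For $H\succ0$ we write $\|x\|_H^2=x^\top Hx$. Matrix norms are spectral norms. "Private" means "not transmitted"; no confidentiality guarantee is implied.

## 2 Problem Setup

A network of $N\ge2$ agents seeks the solution $x^\star$ of

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Its neighbors form the set $\mathcal N_i$.

**Assumption 1 (Graph).** The graph is undirected and connected. □

Let $d$ be the largest degree, $\lambda_2$ the smallest positive Laplacian eigenvalue, and $\chi:=d/\lambda_2\ge1/2$. We orient each edge arbitrarily and call $\mathcal E$ the set of oriented edges. Packets travel both ways.

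**Assumption 2 (Cost functions).** Each $f_i$ is $\mathcal C^2$, and $cI\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, with $c>0$. □

At each step some agents are active and send a packet to each neighbor. Some of these packets are delivered, and the others are lost without notice.

**Assumption 3 (Asynchrony and losses).** The sets of active agents and delivered packets are i.i.d. over time, with arbitrary dependence within a step. Agent $i$ receives from $j\in\mathcal N_i$ with probability $p_{ij}\ge p>0$. □

The agents need not know these probabilities. We measure the *heterogeneity* of matrices $H_1,\dots,H_N\succ0$ by

$$\theta(H):=\min\{\theta:\ M\preceq H_i\preceq\theta M\text{ for all }i,\text{ for some }M\succ0\}.$$

This number is affine invariant. It equals $1$ for identical matrices, however ill conditioned. We write $\theta_\star$ for the heterogeneity of the matrices $\nabla^2f_i(x^\star)$.

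## 3 Private-Metric ADMM and Newton-ADMM

### 3.1 Private Penalties

In relaxed ADMM with penalty matrix $P$, agent $i$ keeps one vector $\zeta_{ij}$ per neighbor and sends $2Px_i-\zeta_{ij}$. If the two ends used different penalties, an equilibrium would satisfy $P_{ij}x_i=P_{ji}x_j$ rather than $x_i=x_j$.

We therefore store a pair $z_{ij}=(y_{ij},s_{ij})\in\mathbb R^{2n}$, with $P_{ij}y_{ij}+s_{ij}$ in the role of $\zeta_{ij}$. Agent $i$ chooses matrices $P_{ij}\succ0$ and computes

$$x_i=\arg\min_x\ \varphi_i(x),\qquad \varphi_i(x):=f_i(x)+\sum_{j\in\mathcal N_i}\Big(\tfrac12\|x-y_{ij}\|^2_{P_{ij}}-s_{ij}^\top x\Big).\tag{2}$$

The two ends of an edge then act on different halves of the pair. For $(i,j)\in\mathcal E$, the messages from $i$ to $j$ and from $j$ to $i$ are

$$m_{ij}=\big(y_{ij},\ -s_{ij}+2P_{ij}(x_i-y_{ij})\big),\qquad m_{ji}=\big(2x_j-y_{ji},\ -s_{ji}\big).\tag{3}$$

Neither involves the other agent's matrix. With equal penalties, the vectors $Py_{ij}+s_{ij}$ follow relaxed ADMM exactly.

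> **Algorithm 1: Private-Metric ADMM (Agent $i$)**
>
> **Initialization:** arbitrary $z_{ij}\in\mathbb R^{2n}$ for $j\in\mathcal N_i$.
>
> **For** $t=0,1,\dots$
> 1. If active, compute $x_i$ by (2) and send $m_{ij}$ to each $j\in\mathcal N_i$.
> 2. For each received $m_{ji}$, set $z_{ij}\leftarrow(1-\alpha)z_{ij}+\alpha m_{ji}$.

We write $x_i^t$ for the minimizer (2) at step $t$, whether or not it is computed.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $P_{ij}\prec P_{ji}$ for all $(i,j)\in\mathcal E$. Take $H_i\succ0$ and $\kappa,K\ge1$ such that*

$$H_i\preceq\nabla^2f_i(x)\preceq\kappa H_i\quad\text{for all }i,x,\tag{4a}$$

$$\sum_{i:(i,j)\in\mathcal E}P_{ji}\preceq KH_j\quad\text{for all }j,\tag{4b}$$

$$\kappa\min_{\bar\psi}\sum_i\|\psi_i-\bar\psi\|^2_{H_i}\le K\sum_{(i,j)\in\mathcal E}\|\psi_i-\psi_j\|^2_{P_{ij}}\quad\text{for all }\psi\in\mathbb R^{Nn}.\tag{4c}$$

*Then, for every $\alpha\in(0,1)$ and every $z^0$, Algorithm 1 satisfies*

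$$\mathbb E\sum_i\|x_i^t-x^\star\|^2_{H_i}\le(1-\eta)^t\,V(z^0),\qquad\eta:=\frac{\alpha(1-\alpha)p}{11K}.$$

*Here $V$ is the squared distance to the equilibria in the affine-invariant norm of Section 4.1.* □

Constants satisfying (4) always exist. Hence the order of the penalties is the only condition for convergence.

**Corollary 1.** *Let agent $i$ know a matrix $H_i$ satisfying (4a), and put $\theta=\theta(H)$. On each $e=(i,j)\in\mathcal E$ take*

$$P_{ij}=\rho H_i,\qquad P_{ji}=\rho\sigma_eH_j,\qquad\lambda_{\max}(H_j^{-1}H_i)<\sigma_e\le4\theta .$$

*Then Theorem 1 holds for every $\rho>0$ with $K=\theta\max\{4\rho d,\ \kappa/(\rho\lambda_2)\}$. For $\alpha=1/2$ and $\rho=\frac12\sqrt{\kappa/(d\lambda_2)}$, this gives*

$$\eta=\frac{p}{88\,\theta\sqrt{\kappa\chi}}.$$

*Proof.* The order and (4b) are immediate. Let $M$ attain $\theta(H)$ and let $\bar\psi$ be the mean of the $\psi_i$. Then (4c) follows from

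$$\sum_i\|\psi_i-\bar\psi\|^2_{H_i}\le\frac{\theta}{\lambda_2}\sum_{\mathcal E}\|\psi_i-\psi_j\|^2_M\le\frac{\theta}{\rho\lambda_2}\sum_{\mathcal E}\|\psi_i-\psi_j\|^2_{P_{ij}}.\qquad\square$$

Diagonal matrices $H_i$ give a Jacobi-type penalty. Two other choices show the benefit of curvature.

*Quadratic costs.* With $H_i=\nabla^2f_i$ we have $\kappa=1$. A constant-factor error reduction takes $O(\theta\sqrt\chi/p)$ steps, whatever the values of $L/c$ and $n$.

*Similar costs.* Suppose $\|\nabla^2f_i(x)-A\|\le\beta$ for all $i,x$ and some unknown $A\succeq0$. Take $\kappa=1+4\beta/c$ and $H_i=(\nabla^2f_i(0)+2\beta I)/\kappa$. Then (4a) holds and $A+\beta I\preceq\kappa H_i\preceq3(A+\beta I)$, so $\theta\le3$ and $\sigma_e=4$ is admissible. The number of steps becomes $O(\sqrt{(1+\beta/c)\chi}/p)$. For $p=1$ this matches the black-box lower bound of [25] on paths, whose costs belong to this class with $A=cI$.

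### 3.2 Calibration and Newton Steps

The scalar $\sigma_e$ can be found by the power method with a random start [17]. In a *calibration of length $h$* for the pair $(H_i,H_j)$, agent $j$ draws a Gaussian vector $v_0$ with mean zero and covariance $H_j^{-1}$. For $l=1,\dots,h$, it sends $v_{l-1}$, receives $H_iv_{l-1}$, and sets $v_l=H_j^{-1}H_iv_{l-1}$. The result is

$$\sigma_e:=4\,\|v_h\|_{H_j}/\|v_{h-1}\|_{H_j}.\tag{5}$$

The latest query or reply is appended, with a sequence number, to every outgoing packet. Packets thus hold $3n$ numbers and a counter, and the main iteration never waits. By Lemma 3 below, $\lceil\log_2(n|\mathcal E|/\delta)\rceil$ round trips per edge supply the scalars of Corollary 1 with probability at least $1-\delta$. Sending one Hessian would take order $n$ packets.

For general costs we refresh the Hessians and replace (2) by Newton steps.

> **Algorithm 2: Newton-ADMM**
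>
> **Initialization:** arbitrary $\hat x_i$ and $z_{ij}$, and $P_{ij}=\rho\nabla^2f_i(\hat x_i)$.
>
> Run Algorithm 1 with the following changes.
>
> **Local step.** At its $a$-th activation, agent $i$ takes a full Newton step on $\varphi_i$ from $\hat x_i$. If needed, it continues with damped Newton steps until $\|\nabla\varphi_i\|_{(\sum_jP_{ij})^{-1}}$ is at most $1/(a+1)$ times its starting value. The result is the new $\hat x_i$, used in (3) in place of $x_i$.
>
> **Penalties.** Each $e=(i,j)\in\mathcal E$ runs cycles $k=1,2,\dots$
> 1. Agent $j$ freezes $\hat H_j=\nabla^2f_j(\hat x_j)$. Agent $i$ freezes $\hat H_i=\nabla^2f_i(\hat x_i)$ when the first query of the cycle arrives.
> 2. They calibrate $(\hat H_i,\hat H_j)$ with length $k+\lceil\log_2n\rceil$.
> 3. Agent $j$ sets $P_{ji}=\rho\sigma_e\hat H_j$ and starts the next cycle. When agent $i$ learns of that cycle, it sets $P_{ij}=\rho\hat H_i$ before freezing a new Hessian.

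**Theorem 2.** *Let Assumptions 1–3 hold. For every $\alpha\in(0,1)$, $\rho>0$ and initial condition, Algorithm 2 satisfies, almost surely and for all $i$,*

$$\limsup_{t\to\infty}\frac1t\log\|\hat x_i^t-x^\star\|^2\le-\frac{\alpha(1-\alpha)\,p}{11\,\theta_\star\max\{4\rho d,\ 1/(\rho\lambda_2)\}}.$$

*For $\alpha=1/2$ and $\rho=1/(2\sqrt{d\lambda_2})$, the right-hand side is $-p/(88\,\theta_\star\sqrt\chi)$. If the Hessians are Lipschitz near $x^\star$, then almost surely all but finitely many activations use a single Newton step.* □

### 3.3 Stationary Protocols

Algorithm 2 uses counters and random probes, whereas ADMM and the schemes of [5] are fixed smooth recursions. We now show that this difference matters, already for two agents with costs $f_i(x)=\frac12x^\top H_ix-b_i^\top x$, $H_i\succ0$.

A *stationary protocol* is a recursion

$$\xi_1^{t+1}=\Phi_1(\xi_1^t,C_2\xi_2^t,H_1,b_1),\qquad\xi_2^{t+1}=\Phi_2(\xi_2^t,C_1\xi_1^t,H_2,b_2),\tag{6}$$

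with estimate $C_0\xi_1^t$. The maps $\Phi_i$ are $\mathcal C^1$, the matrices $C_0,C_1,C_2$ are constant, and the states have any finite dimension. The *message size* is the total number of rows of $C_1$ and $C_2$. Messages and estimates that depend nonlinearly on the local state and cost are covered by storing them in the state.

Let $\mathcal V$ be a linear space of symmetric $n\times n$ matrices. We call the protocol:

- *robust* if, for all costs, (6) has exactly one equilibrium, the estimate there is $x^\star$, and the Jacobian there has spectral radius less than $1$;
- *Newton-like on $\mathcal V$* if this spectral radius is at most some $\bar r<1$ whenever $b_1=b_2=0$ and $H_1=H_2\in\exp(\mathcal V)$.

The second property asks for speed only when the two agents have the same cost.

**Theorem 3.** *A robust stationary protocol that is Newton-like on $\mathcal V$ has message size at least $\dim\mathcal V$. Such a protocol exists with message size $\dim\mathcal V+2n$.* □

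Diagonal Hessians can therefore be handled with $O(n)$ numbers, while general Hessians require $n(n+1)/2$. Fixing the scale by $\det H_i=1$ lowers this bound by only one. In particular, for large $n$, no smooth time-invariant redesign of the schemes of [5] has both properties with $O(n)$ numbers per step.

## 4 Convergence Analysis

Section 4.1 gives an energy balance, which controls the primal error. Section 4.2 adds a cross term, which controls the dual error. Sections 4.3 and 4.4 prove Theorems 1 and 2. Until the end of Section 4.2 we study one step of Algorithm 1 from a given state $z$ to $z^+$, with ordered penalties.

### 4.1 Energy Balance

Consider the affine space

$$\mathcal Z:=\Big\{z:\ y_{ij}=x^\star,\quad s_{ij}=-s_{ji},\quad\sum_{j\in\mathcal N_i}s_{ij}=\nabla f_i(x^\star)\Big\}.$$

It is nonempty because the graph is connected and $\sum_i\nabla f_i(x^\star)=0$. On $\mathcal Z$ we have $x_i=x^\star$ and $m_{ji}=z_{ij}$, so its points are equilibria. It does not depend on the penalties.

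For $e=(i,j)\in\mathcal E$ put $R_e=P_{ij}$ and $S_e=P_{ji}$. At both ends of $e$ we use

$$\|(y,s)\|_e^2:=\|y\|^2_{S_e}+2y^\top s+\|s\|^2_{R_e^{-1}}.$$

Completing the square in two ways gives

$$\|(y,s)\|_e^2=\|y+R_e^{-1}s\|^2_{R_e}+\|y\|^2_{S_e-R_e}=\|S_ey+s\|^2_{S_e^{-1}}+\|s\|^2_{R_e^{-1}-S_e^{-1}}.\tag{7}$$

Since $R_e\prec S_e$, this is a norm. Put $\tau_{ij}=1/(\alpha p_{ij})$ and $\tau=1/(\alpha p)$, and give the state space the Hilbert norm

$$\|a\|_*^2:=\sum_{e=(i,j)\in\mathcal E}\big(\tau_{ij}\|a_{ij}\|_e^2+\tau_{ji}\|a_{ji}\|_e^2\big).$$

Let $z^\circ$ be the projection of $z$ on $\mathcal Z$ in this norm. Set $\tilde z=z-z^\circ$, with components $(\tilde y_{ij},\tilde s_{ij})$, and $V(z):=\|\tilde z\|_*^2$. We also define

$$\tilde x_i=x_i-x^\star,\quad g_i=\nabla f_i(x_i)-\nabla f_i(x^\star),\quad u_{ij}=\tilde s_{ij}+P_{ij}(\tilde y_{ij}-\tilde x_i),\quad r_{ij}=m_{ji}-z_{ij},$$

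$$G=\sum_i\tilde x_i^\top g_i,\qquad Q=\sum_{e=(i,j)\in\mathcal E}\big(\|r_{ij}\|_e^2+\|r_{ji}\|_e^2\big).$$

Optimality in (2) reads $\sum_ju_{ij}=g_i$. The vector $g_i$ is an averaged Hessian times $\tilde x_i$, so (4a) implies

$$\sum_i\|\tilde x_i\|^2_{H_i}\le G,\qquad\sum_i\|g_i\|^2_{H_i^{-1}}\le\kappa G.\tag{8}$$

**Lemma 1.** *It holds that $4G\le V(z)$ and $\mathbb E\,V(z^+)\le V(z)-4G-(1-\alpha)Q$.*

*Proof.* The shifted messages $\tilde m_{ij}=m_{ij}-z^\circ_{ji}$ obey (3) in the shifted variables. Fix $e=(i,j)\in\mathcal E$. Then $\tilde m_{ij}=(\tilde y_{ij},\tilde s_{ij}-2u_{ij})$, and expanding the norms gives

$$\|\tilde m_{ij}\|_e^2-\|\tilde z_{ij}\|_e^2=-4\big(\tilde y_{ij}+R_e^{-1}(\tilde s_{ij}-u_{ij})\big)^\top u_{ij}=-4\tilde x_i^\top u_{ij},$$

$$\|\tilde m_{ji}\|_e^2-\|\tilde z_{ji}\|_e^2=4\tilde x_j^\top S_e(\tilde x_j-\tilde y_{ji})-4\tilde x_j^\top\tilde s_{ji}=-4\tilde x_j^\top u_{ji}.$$

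Summed over the edges, the right-hand sides equal $-4G$. Since $\tau_{ij}\ge1$, the first claim follows.

A delivery from $j$ to $i$, in either orientation, changes $\|z_{ij}-z_{ij}^\circ\|_e^2$ by

$$\alpha\big(\|\tilde m_{ji}\|_e^2-\|\tilde z_{ij}\|_e^2-(1-\alpha)\|r_{ij}\|_e^2\big).$$

Multiplying by $p_{ij}\tau_{ij}=1/\alpha$ and summing yields $\mathbb E\|z^+-z^\circ\|_*^2=V(z)-4G-(1-\alpha)Q$. Finally, $V(z^+)\le\|z^+-z^\circ\|_*^2$. □

### 4.2 Cross Term

For a state vector $a$ with components $(a^y_{ij},a^s_{ij})$ and $e=(i,j)\in\mathcal E$, define

$$w_e(a)=\tau_{ij}(a^y_{ij}+R_e^{-1}a^s_{ij})-\tau_{ji}(a^y_{ji}+R_e^{-1}a^s_{ji}),$$

$$\pi_e(a)=\tau_{ij}(S_ea^y_{ij}+a^s_{ij})+\tau_{ji}(S_ea^y_{ji}+a^s_{ji}).$$

By (7) and the Cauchy–Schwarz inequality,

$$\sum_e\|w_e(a)\|^2_{R_e}\le2\tau\|a\|_*^2,\qquad\sum_e\|\pi_e(a)\|^2_{S_e^{-1}}\le2\tau\|a\|_*^2.\tag{9}$$

Given edge vectors $\gamma=(\gamma_e)$, let $[\gamma]$ be the state with components $(0,\gamma_e)$ at $ij$ and $(0,-\gamma_e)$ at $ji$. Then

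$$\langle a,[\gamma]\rangle_*=\sum_ew_e(a)^\top\gamma_e.\tag{10}$$

The directions of $\mathcal Z$ are the states $[\gamma]$ with $\gamma$ a circulation. By (10), their orthogonal complement $\mathcal T$ consists of the $a$ for which $w_e(a)=\psi_i-\psi_j$ for some node vectors $\psi_i$. The normalization $\sum_iH_i\psi_i=0$ makes $\psi=\psi(a)$ unique and linear in $a\in\mathcal T$. It also makes $\bar\psi=0$ the minimizer in (4c), so

$$\kappa\sum_i\|\psi_i(a)\|^2_{H_i}\le2K\tau\|a\|_*^2.\tag{11}$$

For $a,b\in\mathcal T$ define the bilinear form

$$B(a,b):=\sum_{e=(i,j)\in\mathcal E}\psi_j(a)^\top\pi_e(b),$$

and put $X(z):=B(\tilde z,\tilde z)$. From (4b), (9) and (11),

$$|B(a,b)|\le2K\tau\|a\|_*\|b\|_*.\tag{12}$$

**Lemma 2.** *Let (4b) and (4c) hold, and let (8) hold at the state $z$. Then*

$$\mathbb E\,X(z^+)-X(z)\ge V(z)-36K\tau G-3K\tau Q.$$

*Proof.* Write $V=V(z)$. From (3), for $(i,j)\in\mathcal E$,

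$$\tfrac12(r_{ij}-r_{ji})=(\tilde x_j,u_{ij})-\tilde z_{ij},\qquad\tfrac12(r_{ij}+r_{ji})=(\tilde x_j,-u_{ij})-\tilde z_{ji}.\tag{13}$$

The mean increment $\bar\Delta=\mathbb E(z^+-z)$ has components $r_{ij}/\tau_{ij}$. Thus (13) gives

$$w_e(\bar\Delta)=2(\tilde x_j-\tilde x_i),\qquad\pi_e(\bar\Delta)=-2(u_{ij}+u_{ji}).\tag{14}$$

In particular $\bar\Delta\in\mathcal T$. Let $\Delta$ be the projection of $z^+-z$ on $\mathcal T$. Then $X(z^+)=B(\tilde z+\Delta,\tilde z+\Delta)$ and $\mathbb E\Delta=\bar\Delta$, so

$$\mathbb E\,X(z^+)-X(z)=\mathbb E\,B(\Delta,\Delta)+B(\bar\Delta,\tilde z)+B(\tilde z,\bar\Delta).$$

*First term.* We have $\mathbb E\|\Delta\|_*^2\le\mathbb E\|z^+-z\|_*^2=\alpha Q$. By (12), this term is at least $-2K\tau Q$.

*Second term.* By (14), $\psi_i(\bar\Delta)=-2(\tilde x_i-\bar x)$, where $\bar x$ minimizes $\sum_i\|\tilde x_i-\bar x\|_{H_i}^2$. This sum is at most $G$ by (8). Hence (4b) and (9) give $|B(\bar\Delta,\tilde z)|\le2\sqrt{2K\tau GV}$.

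*Third term.* Let $u=(u_{ij})_{(i,j)\in\mathcal E}$. Using (14), $\sum_ju_{ij}=g_i$ and (10),

$$B(\tilde z,\bar\Delta)=-2\sum_i\psi_i(\tilde z)^\top g_i+2\langle\tilde z,[u]\rangle_*.$$

By (8) and (11), the sum over $i$ has modulus at most $\sqrt{2K\tau GV}$. By (13), the two components of $\tilde z-[u]$ on $e$ are $(\tilde x_j,0)-\frac12(r_{ij}\mp r_{ji})$. The parallelogram law, (4b) and (8) then yield

$$\|\tilde z-[u]\|_*\le\sqrt{2K\tau G}+\sqrt{\tau Q/2}.$$

Moreover, $\langle\tilde z,[u]\rangle_*\ge V-\sqrt V\,\|\tilde z-[u]\|_*$.

Collecting the three estimates, we obtain

$$\mathbb E\,X(z^+)-X(z)\ge2V-6\sqrt{2K\tau GV}-\sqrt{2\tau QV}-2K\tau Q.$$

By Young's inequality, the two square-root terms are at most $V/2+36K\tau G$ and $V/2+\tau Q$. The claim follows because $K\ge1$. □

### 4.3 Proof of Theorem 1

Let $\varepsilon=(1-\alpha)/(9K\tau)$ and $W:=V-\varepsilon X$. By (12), $\frac79V\le W\le\frac{11}9V$. Since $36K\tau\varepsilon\le4$ and $3K\tau\varepsilon\le1-\alpha$, Lemmas 1 and 2 give

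$$\mathbb E\,W(z^+)\le W(z)-\varepsilon V(z)\le(1-\eta)W(z).\tag{15}$$

By (8) and Lemma 1, $\sum_i\|\tilde x_i\|^2_{H_i}\le V/4\le\frac9{28}W$. Iterating (15) proves the theorem. □

*Remark (Noise).* The function $\sqrt W$ is a seminorm of $z-z'$, for any fixed $z'\in\mathcal Z$. Suppose each step adds an error $e^t$ to the state, independent of later deliveries and with $\mathbb E\|e^t\|_*^2\le\epsilon^2$. Then (15) and Minkowski's inequality give

$$(\mathbb E\,W(z^t))^{1/2}\le(1-\eta)^{t/2}W(z^0)^{1/2}+3\epsilon/\eta.$$

### 4.4 Proof of Theorem 2

We first bound the error of a calibration.

**Lemma 3.** *Let $\lambda=\lambda_{\max}(H_j^{-1}H_i)$. The output (5) satisfies $\sigma_e\le4\lambda$, and $\mathbb P(\sigma_e\le2\lambda)\le\sqrt n\,2^{-h}$.*

*Proof.* Put $A=H_j^{-1/2}H_iH_j^{-1/2}$, and let $v$ be the direction of $H_j^{1/2}v_0$. It is uniform on the unit sphere, and $\sigma_e/4=\|A^hv\|/\|A^{h-1}v\|\le\lambda$. These ratios are nondecreasing in $h$ by Cauchy–Schwarz. So $(\sigma_e/4)^h\ge\|A^hv\|\ge\lambda^h|v^\top v'|$, where $v'$ is a leading unit eigenvector. Now apply the spherical bound $\mathbb P(|v^\top v'|\le s)\le s\sqrt n$ with $s=2^{-h}$. □

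*Step 1: exceptional times are rare.* Cycle $k$ lasts at least $k$ steps, so the penalties change $O(\sqrt t)$ times up to step $t$. Almost surely every cycle ends.

A probe does not affect the iterates before its cycle ends, and is therefore independent of the matrices it calibrates, after normalization by $\hat H_j^{1/2}$. By Lemma 3, cycle $k$ fails to give $\sigma_e\hat H_j\succeq2\hat H_i$ with probability at most $2^{-k}$. The wait between the two switches at its end has a geometric tail.

By the Borel–Cantelli lemma, only finitely many cycles fail and these waits are $O(\log k)$. Hence, almost surely, $S_e\succeq2R_e$ holds on all edges at all but $o(t)$ of the first $t$ steps.

*Step 2: uniform estimates.* Below, $C$ denotes deterministic constants independent of $t$. By Assumption 2 and (5), all penalties lie in a compact set of positive definite matrices. Let $D_t$ be the Euclidean distance from $z^t$ to $\mathcal Z$. Let $E_t^2=\sum_i\|\hat x_i^t-x^\star\|^2$, with estimates taken at the start of step $t$.

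Since $\|\nabla\varphi_i(x^\star)\|\le CD_t$, we have $\|x_i^t-x^\star\|\le CD_t$. An active agent whose tolerance $1/(a+1)$ is at most $\epsilon\le1$ produces

$$\|\hat x_i^{t+1}-x_i^t\|\le C\epsilon\,(D_t+E_t).\tag{16}$$

In particular, $D_{t+1}+E_{t+1}\le C(D_t+E_t)$ at every step.

*Step 3: a supermartingale.* Fix matrices $H_i$, constants $\kappa,K$, the corresponding $\eta$, and $\eta'\in(0,\eta)$. Call $t$ *good* if, at that step, (4b), (4c) and (8) hold, $S_e\succeq2R_e$ on all edges, and all tolerances are at most $\epsilon$. This is determined by the history $\mathcal F_t$ before step $t$.

At a good time, let $W_t$ be the function $W$ built from the current penalties. It is uniformly equivalent to the squared Euclidean distance from $\mathcal Z$. Each agent is active with probability at least $p$. So (15) and (16) give, for $\nu\in(0,1)$,

$$\mathbb E\big[W_t(z^{t+1})+\nu E_{t+1}^2\mid\mathcal F_t\big]\le(1-\eta+C\nu)W_t(z^t)+(1-p)\nu E_t^2+C\epsilon(D_t^2+E_t^2).$$

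Since $p>\eta$, we can choose $\nu$ and then $\epsilon$ so that the right-hand side is at most $(1-\eta')Y_t$, where $Y_t:=W_t(z^t)+\nu E_t^2$. At other times put $Y_t:=D_t^2+E_t^2$.

Let $b_t$ count the steps $s<t$ at which the penalties change, or for which $s$ or $s+1$ is not good. All versions of $Y_t$ are uniformly equivalent, and growth in one step is bounded. Therefore $C^{-b_t}(1-\eta')^{-t}Y_t$ is a nonnegative supermartingale for $C$ large, and it is almost surely bounded. Consequently, almost surely,

$$b_t=o(t)\quad\Longrightarrow\quad\limsup_{t\to\infty}\tfrac1t\log(D_t^2+E_t^2)\le-\eta'.\tag{17}$$

*Step 4: conclusion.* First take $H_i=cI$, $\kappa=L/c$, and $K$ large enough for all possible penalties. The tolerances tend to zero, so Step 1 gives $b_t=o(t)$. By (17), $D_t$ and $E_t$ vanish exponentially.

Next fix $\omega>1$, and take $H_i=\nabla^2f_i(x^\star)/\omega$ and $\kappa=\omega^2$. Then (4a) holds on a ball around $x^\star$. Eventually the points $x_i^t$, and the points at which the Hessians in use were frozen, lie in this ball. From then on (8) holds, and

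$$R_e\succeq\rho H_i,\qquad\sigma_e\le4\omega^2\theta_\star,\qquad S_e\preceq4\rho\,\omega^4\theta_\star H_j.$$

As in Corollary 1, (4b) and (4c) hold with $K=\omega^4\theta_\star\max\{4\rho d,1/(\rho\lambda_2)\}$. Again $b_t=o(t)$. Applying (17), and letting $\eta'\uparrow\eta$ and $\omega\downarrow1$ along sequences, proves the rate.

Finally, $\|\nabla\varphi_i(\hat x_i^t)\|\le C(D_t+E_t)$ vanishes exponentially. With Lipschitz Hessians, a full Newton step leaves a gradient of the order of its square. The tolerance at step $t$ is at least $1/(t+2)$, so one step eventually suffices. □

## 5 Message Size of Stationary Protocols

Short messages force many very different Hessians to produce the same equilibrium messages. We first prove this fact, and then show that a protocol cannot be both fast on equal pairs of these Hessians and stable on unequal ones.

### 5.1 Large Fibers

We use two classical facts [15].

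- Every open cover of a compact subset of $\mathbb R^m$ has a finite open refinement in which each point lies in at most $m+1$ sets.
- If no member of a finite open cover of a $k$-dimensional cube meets two opposite faces, then some point lies in at least $k+1$ members (Lebesgue's covering theorem).

**Lemma 4.** *Let $\mu:\mathcal V\to\mathbb R^m$ be continuous, with $m<\dim\mathcal V$. For all $q\in\mathbb N$ and $\ell>0$, some fiber of $\mu$ contains $q$ points at mutual distance at least $\ell$.*

*Proof.* Suppose not, and restrict $\mu$ to a cube $\Omega$ whose opposite faces are more than $2q\ell$ apart. A maximal $\ell$-separated subset of a fiber $\mu^{-1}(y)$ has fewer than $q$ points. The fiber thus lies in a union $O_y$ of fewer than $q$ open balls of radius $\ell$. The components of $O_y$ have diameter at most $2q\ell$.

The set $U_y=\mathbb R^m\setminus\mu(\Omega\setminus O_y)$ is an open neighborhood of $y$, and its preimage lies in $O_y$. Refine the cover $\{U_y\}$ of $\mu(\Omega)$ as in the first fact. Split the preimage of each member along the components of a corresponding $O_y$.

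The result is a finite open cover of $\Omega$ in which each point lies in at most $m+1\le\dim\mathcal V$ sets. None of them meets two opposite faces, which contradicts the second fact. □

### 5.2 Proof of Theorem 3

*Lower bound.* Suppose the message size is $m<\dim\mathcal V$, and let $k$ be the total state dimension. For $Y\in\mathcal V$, let $\mu(Y)\in\mathbb R^m$ be the pair of equilibrium messages when $H_1=H_2=e^Y$ and $b_1=b_2=0$. The equilibrium is unique and its Jacobian has no eigenvalue $1$. Hence $\mu$ is continuous by the implicit function theorem.

Put $q=2^{k+n}+1$ and choose $\ell$ such that

$$\frac{q\,2^k}{\cosh(\ell/2)}<(1-\bar r)^k.\tag{18}$$

Lemma 4 gives $\ell$-separated points $Y_1,\dots,Y_q$ with the same messages. Write $A_a=e^{Y_a}$, and let $(\xi_1^a,\xi_2^a)$ be the corresponding equilibria.

Because the messages agree, $(\xi_1^a,\xi_2^b)$ is the equilibrium for $(H_1,H_2)=(A_a,A_b)$. Let $J_{ab}$ be its Jacobian, and let $F_b$ be the derivative of the right-hand side of (6) with respect to $b_2$. The equilibrium estimate equals $(A_a+A_b)^{-1}b_2$ for every $b_2$. Differentiating gives

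$$C_0(I-J_{ab})^{-1}F_b=(A_a+A_b)^{-1},$$

and therefore

$$\det\begin{bmatrix}I-J_{ab}&F_b\\-C_0&0\end{bmatrix}=\frac{\det(I-J_{ab})}{\det(A_a+A_b)}.\tag{19}$$

In the matrix on the left, the rows belonging to agent 1 depend only on $a$, since $F_b$ vanishes on them. The other rows depend only on $b$. Laplace expansion along the former writes (19) as a sum of at most $2^{k+n}$ products of a function of $a$ and a function of $b$. Scaling rows and columns preserves rank, so the $q\times q$ matrix

$$Z_{ab}:=\det(I-J_{ab})\,\frac{2^n\sqrt{\det A_a\det A_b}}{\det(A_a+A_b)}=\frac{\det(I-J_{ab})}{\prod_{l=1}^n\cosh(\frac12\log\nu_l)}$$

has rank less than $q$. Here $\nu_1,\dots,\nu_n$ are the eigenvalues of $A_a^{-1}A_b$.

The Newton-like property gives $|Z_{aa}|\ge(1-\bar r)^k$. Robustness gives $|\det(I-J_{ab})|\le2^k$ for all $a,b$.

For $a\ne b$, let $s=\max_l|\log\nu_l|$, so that $e^{-s}A_a\preceq A_b\preceq e^sA_a$. The matrix logarithm is monotone, hence $s\ge\|Y_a-Y_b\|\ge\ell$. It follows that $|Z_{ab}|\le2^k/\cosh(\ell/2)$. By (18), $Z$ is strictly diagonally dominant and has rank $q$, a contradiction.

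*Construction.* Agent 1 transmits the orthogonal projection $Y$ of $\log H_1$ on $\mathcal V$. Both agents run relaxed ADMM with penalty $P=e^Y$:

$$x_i=(H_i+P)^{-1}(b_i+\zeta_i),\qquad\zeta_i^+=\tfrac12\zeta_i+\tfrac12(2Px_j-\zeta_j).$$

The message size is $\dim\mathcal V+2n$. Storing $Y$, the messages and the estimate in the state adds only zero eigenvalues.

The linear part of the recursion is $\zeta_i^+=\frac12(\zeta_i+\Gamma_j\zeta_j)$, with $\Gamma_j=2P(H_j+P)^{-1}-I$. Each $\Gamma_j$ is a strict contraction for $\|\cdot\|_{P^{-1}}$, so the equilibrium is unique and exponentially stable. At the equilibrium, $2Px_1=\zeta_1+\zeta_2=2Px_2$, which gives $x_1=x_2=x^\star$. If $H_1=H_2\in\exp(\mathcal V)$, then $\Gamma_1=\Gamma_2=0$ and the spectral radius is $1/2$. □

## 6 Conclusions

We showed that ADMM keeps its robustness when each agent uses its own Hessian as the penalty, provided one scalar per edge orders the penalties. A logarithmic number of randomized vector exchanges finds this scalar with high probability. A robust stationary protocol, in contrast, is insensitive to conditioning only if its messages are as long as a Hessian.

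Three limitations remain. The rate bounds are linear in the heterogeneity $\theta$, whereas the lower bound of [25] only forces $\sqrt\theta$. The rate in Theorem 2 is asymptotic, and our finite-time bounds are for fixed penalties. Finally, the analysis does not cover delays or losses that are correlated over time.
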